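# Sharp limits on the design of convex data fidelity terms for Basis Pursuit and 1D total variation regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the denoising of a fixed signal in white Gaussian noise with a polyhedral regularization term, and ask how much can be gained by redesigning the data fidelity term. This term may be any closed convex function of the residual, and may be chosen knowing the signal. Ties are broken in favor of the solution closest to the datum.

For Basis Pursuit with any dictionary of $M$ atoms, we prove that the risk plus the noise variance is at least a constant times the ideal sparse approximation risk divided by $\sqrt{\log M}$. The order $\sqrt{\log M}$ is optimal, already for least squares.

For the 1D total variation no logarithm is lost. At every signal, the best risk over convex data fidelity terms is within universal constants of the ideal risk of approximation by step functions. This fails without convexity.

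*Key words:* basis pursuit, Lasso, total variation, staircasing, data fidelity, lower bounds

## 1 Introduction

Let $\mathcal D$ be a finite subset of $\mathbb R^N$. We consider a non-negative energy and its active sets,
$$E(u)=\max_{\psi\in\mathcal D}\langle u,\psi\rangle,\qquad \mathcal F(u)=\{\psi\in\mathcal D,\ \langle u,\psi\rangle=E(u)\}.\tag{1}$$
The rank $\mathrm{rk}(u)$ is the dimension of the span of $\mathcal F(u)$.

Malgouyres [1] showed that a large rank means sparsity for Basis Pursuit and staircasing for the 1D total variation. He deduced that both are likely under strong regularization, when the datum is uniformly distributed and the data fidelity term $D$ is a smooth, curved norm. He also proposed to improve these models by redesigning $D$, and expected the largest gains from terms violating his hypotheses.

We determine how far this program can go in denoising, as long as $D$ is convex. The datum is $y=f+\xi$, where $f\in\mathbb R^N$ is fixed and $\xi\sim\mathcal N(0,\sigma^2\mathrm{Id})$. We solve one of the problems
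$$(P_\tau):\ \text{minimize } D(y-w)\text{ under the constraint } E(w)\le\tau,$$
$$(Q):\ \text{minimize } D(y-w)+E(w),$$
where $\tau>0$ and $D:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. A multiplier can be absorbed in $D$. Taking for $D$ the indicator function of a convex set, $(Q)$ also covers the minimization of $E$ under a constraint on the residual, as in [2].

**Definition 1** *A* convex model *is a problem $(P_\tau)$ or $(Q)$ which has a minimizer of finite cost for almost every $y$. Its* solution *$\hat u=\hat u(y)$ is the minimizer closest to $y$ in the Euclidean norm $|\cdot|$. Its* risk *is $R(f)=\mathbb E|\hat u-f|^2$.*

The solution is a Borel function of $y$ (see [3], Chapter 14). No smoothness, symmetry or separability is required of $D$. Both $D$ and $\tau$ are deterministic, but they may depend on $f$ and $\sigma$.

Our benchmarks are ideal risks in the sense of [4]. For a finite dictionary $\mathcal B$, let $\|g\|_0$ be the least number of its atoms whose linear span contains $g$. Let $\mathrm{st}(g)$ be the number of constant pieces of a 1D signal $g$. We set
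$$\mathcal I_{\mathcal B}(f)=\min_g\big(|g-f|^2+\sigma^2\|g\|_0\big),\qquad \mathcal I_{TV}(f)=\min_g\big(|g-f|^2+\sigma^2\mathrm{st}(g)\big).$$
The letters $c,C$ denote positive universal constants. The results are arranged as follows.

- Section 2 gives an invariance property of convex models, and an upper bound on the best risk in terms of the rank.
- Section 3 treats Basis Pursuit with $M$ atoms. Every convex model satisfies, at every $f$,
$$R(f)+\sigma^2\ \ge\ \frac{c}{\sqrt{\log M}}\ \mathcal I_{\mathcal B}(f)$$
(Theorem 1). Ordinary least squares attains this order for a suitable dictionary and signal (Theorem 2).
- Section 4 treats the 1D total variation. For every $f$, with the infimum taken over all convex models,
$$c\,\mathcal I_{TV}(f)\ \le\ \inf R(f)\ \le\ \mathcal I_{TV}(f)$$
(Theorem 3). In particular, at fixed $\sigma$, no convex model beats the mean square error $N^{-2/3}$ on a ramp. A non-convex term tuned to the ramp reaches $N^{-1}$.

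Sections 3 and 4 rely only on Section 2, and each opens with the related earlier work. The 2D total variation is not treated.

## 2 Moving the datum along a facet

By scaling, we take $\sigma=1$ in all proofs, and in the statements where $\sigma$ does not appear.

**Proposition 1** *Let $u=\hat u(y)$, let $u'$ satisfy $\mathcal F(u')=\mathcal F(u)$, and put $y'=y+u'-u$.*

*(1) If the model is $(Q)$, then $u'$ is its solution for the datum $y'$.*

*(2) If the model is $(P_\tau)$, then $u'$ is the solution to $(P_{\tau'})$ for the datum $y'$, provided $\tau-E(u)$ and $\tau'-E(u')$ are both zero or both positive.*

*Proof.* For small $h$,
$$E(u+h)-E(u)=\max_{\psi\in\mathcal F(u)}\langle h,\psi\rangle=E(u'+h)-E(u').$$
Write the unknown as $u+h$ in the first problem and as $u'+h$ in the second. Since $y-u=y'-u'$, the two problems have, near $h=0$, the same feasible set, the same cost up to a constant, and the same distance to the datum. So $h=0$ is a local lexicographic minimizer of the pair (cost, distance) in the second problem.

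If some $h$ were lexicographically better, convexity would make $th$ better for all $t\in(0,1]$. The minimizer is therefore global. □

For $g\in\mathbb R^N$, let $d(g)$ be the dimension of the closed convex cone $K_g=\{u,\ \mathcal F(u)\supset\mathcal F(g)\}$. It equals $N-\mathrm{rk}(g)+1$ when $E(g)>0$.

**Proposition 2** *For all $f$ and $g$, the infimum of $R(f)$ over convex models of the form $(Q)$ is at most $|g-f|^2+\sigma^2d(g)$.*

*Proof.* Let $\bar\psi$ be the average of $\mathcal F(g)$. The function $G=E-\langle\cdot,\bar\psi\rangle$ is non-negative and vanishes exactly on $K_g$. For $D(r)=|r|^2/(2\lambda)+\langle r,\bar\psi\rangle$, the solution minimizes $|y-w|^2/2+\lambda G(w)$. It satisfies $|y-\hat u|\le|y|$ and tends, as $\lambda\to\infty$, to the projection $p$ of $y$ onto $K_g$. By dominated convergence, the risk tends to $\mathbb E|p-f|^2$.

We conclude as in [5]. Since $\langle p-y,p-g\rangle\le0$,
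$$|p-f|^2-|g-f|^2\le2\langle\xi,p-g\rangle-|p-g|^2\le|\Pi\xi|^2,$$
where $\Pi$ is the orthogonal projection onto the span of $K_g$. □

## 3 A sharp lower bound for Basis Pursuit

Let $\mathcal B$ be a set of $M$ atoms whose non-negative combinations fill $\mathbb R^N$, and let
$$E(u)=\min\Big\{\sum_{\varphi\in\mathcal B}a_\varphi,\quad a_\varphi\ge0,\ u=\sum_{\varphi\in\mathcal B}a_\varphi\varphi\Big\}.$$
This is the gauge of the convex hull of $\mathcal B$, and it has the form (1) by Theorem 2 in [1]. When $\mathcal B=-\mathcal B$ and $D(r)=|r|^2/(2\lambda)$, problem $(Q)$ is the Lasso.

Oracle inequalities bound the risk from above by an ideal risk, under hypotheses on $\mathcal B$. We seek the reverse inequality. For thresholding in an orthonormal basis, converses of this kind are classical [6]. For general dictionaries, the closest lower bounds we know are [7–9]. They concern least squares, and involve the tuning parameter or compatibility constants. The barriers of [10] allow general convex penalties, but keep the quadratic loss and use a random design.

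The conclusion of [9] asks to what extent the Lasso must have a large prediction error when sparsity fails. Theorem 1 gives an answer, in expectation, for every fixed design and every deterministic tuning.

We first describe the law of the solution. Triangulate the boundary of the convex hull of $\mathcal B$, using only its vertices. This partitions $\mathbb R^N$ into finitely many cones
$$\mathcal C=\Big\{\sum_{j=1}^La_j\varphi_j,\ a_j>0\Big\},$$
with linearly independent $\varphi_j\in\mathcal B$. The cone $\{0\}$ corresponds to $L=0$. On each cone, $\mathcal F$ is constant and $E=\sum a_j$.

The *cells* of $(Q)$ are these cones. The cells of $(P_\tau)$ are the non-empty sets $\mathcal C\cap\{E=\tau\}$ and $\mathcal C\cap\{E<\tau\}$. For a cell $K$, let $V_K$ be the linear space parallel to its affine hull. Let $\ell$ be the dimension of the cell containing $\hat u$, and $L$ the number of generators of its cone. Then $L\le\ell+1$.

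**Proposition 3** *Condition on the cell $K$ containing $\hat u$ and on the projection $z$ of $y$ onto $V_K^\perp$. Then $\hat u$ has a density on $K$ proportional to $e^{-|u-m|^2/2}$, for some $m=m(K,z)$. Moreover, if $R(f)<\infty$,*
$$\mathbb E\,\ell\le\mathbb E\langle\xi,\hat u-f\rangle.\tag{2}$$

For smooth data terms, (2) corresponds to known formulas for the degrees of freedom [11,12]. The proof below uses no differentiability.

*Proof.* Suppose $\hat u(y)\in K$ and put $r=y-\hat u(y)$. Let $e$ be a linear form on $\mathbb R^N$ which agrees with $E$ on $K$ in the case $(Q)$, and let $e=0$ in the case $(P_\tau)$.

Since $K$ is relatively open, $r$ is a local lexicographic minimizer of $(D-e,|\cdot|)$ on the affine space $y-\mathrm{aff}(K)$. By convexity it is the unique global one, so $r=r_K(z)$ depends only on $K$ and $z$. Conversely, Proposition 1 gives $\hat u(r+u)=u$ for all $u\in K$. Thus every non-empty fiber of $\{\hat u\in K\}$ over $z$ equals $r_K(z)+K$. Fubini's theorem gives the first statement, with $m=f-r_K(z)$.

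For $s>0$, let $T(y)=y+s\hat u(y)$. By Proposition 1, $(1+s)\hat u(y)$ is the solution to $(Q)$, or to $(P_{(1+s)\tau})$, for the datum $T(y)$. Hence $T$ is injective. On $\{\hat u\in K\}$ it translates $z$ by a fixed vector and dilates each fiber by $1+s$. Computing the Gaussian measure of its image, we get
$$\mathbb E\Big[(1+s)^\ell\exp\big(-s\langle\xi,\hat u\rangle-s^2|\hat u|^2/2\big)\Big]\le1.$$
Apply Jensen's inequality, divide by $s$ and let $s\to0$. Since $\mathbb E\langle\xi,f\rangle=0$, this is (2). □

**Corollary 1** *We have $\mathbb EL\le2+56\,R(f)\log M$.*

*Proof.* For $S\subset\mathcal B$, let $\Pi_S$ be the orthogonal projection onto the span of $S\cup\{f\}$, and put $Z=\max_S(|\Pi_S\xi|^2-8\,\#S\log M)$. Since $M\ge2$,
$$\mathbb Ee^{Z/4}\le\sum_{k\ge0}M^k\,2^{(k+1)/2}M^{-2k}<5,$$
so $\mathbb EZ\le7$. Now $\hat u-f$ lies in the range of some $\Pi_S$ with $\#S=L$. By (2) and the Cauchy–Schwarz inequality,
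$$\mathbb EL-1\le\sqrt{R(f)\,(8\,\mathbb EL\log M+7)}.$$
If $\mathbb EL\ge2$, this gives $(\mathbb EL)^2/4\le14\,R(f)\,\mathbb EL\log M$. □

Taking $g=\hat u$ in the definition of $\mathcal I_{\mathcal B}$ now gives a lower bound which loses a factor $\log M$. To reach $\sqrt{\log M}$, we show that a concentrated truncated Gaussian lies near a vector using far fewer than $L$ atoms.

Let $X$ have independent coordinates, with $1+X_j$ exponential of mean 1. Let $A$ be a matrix with $L$ columns $A_j$, and let $\lambda_i$ be the eigenvalues of $\Gamma=A^TA$. We write $\Gamma_S$ for a principal submatrix, and
$$\kappa=\sum_i\min(\lambda_i,1),\qquad\Delta(t)=\frac12\sum_i\log(1+t\lambda_i).$$

**Proposition 4** *For all $t>0$ and all vectors $z$,*
$$\mathbb Ee^{-t|AX-z|^2/2}\le e^{-\Delta(t/2\pi)},\tag{3}$$
$$\mathbb Ee^{-|AX|^2/2}\ge e^{-\Delta(1)-\kappa/2}.\tag{4}$$

Estimate (3) is a relative of the bounds on marginal densities in [13,14].

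*Proof.* The inequality of Brascamp, Lieb and Luttinger [15] states the following. If the $g_i$ are non-negative integrable functions on $\mathbb R$ and the $l_i$ are linear forms, then $\int\prod_ig_i(l_i(x))\,dx$ does not decrease when each $g_i$ is replaced by its symmetric decreasing rearrangement.

To prove (3), we may therefore take $z=0$ and give the $X_j$ the density $e^{-2|x|}$. This is the law of $\sqrt{W_j/2\pi}\,G_j$, where $G_j$ is standard normal and $W_j$ is an independent exponential variable of mean $\pi$. Put $\Gamma'=t\Gamma/2\pi$ and $W=\mathrm{diag}(W_j)$. Integrating over the $G_j$ leaves $\mathbb E\det(\mathrm{Id}+\Gamma'W)^{-1/2}$.

The weights $\det\Gamma'_S/\det(\mathrm{Id}+\Gamma')$ sum to 1. By the arithmetic-geometric mean inequality,
$$\det(\mathrm{Id}+\Gamma'W)=\sum_S\det\Gamma'_S\prod_{j\in S}W_j\ \ge\ \det(\mathrm{Id}+\Gamma')\prod_jW_j^{p_j},$$
where $p_j\in[0,1]$ is the total weight of the sets containing $j$. Since $\mathbb EW_j^{-p_j/2}\le(\mathbb EW_j^{-1/2})^{p_j}=1$, we obtain (3).

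For (4), diagonalize $\Gamma$ and write $|AX|^2=|A'X|^2+|A''X|^2$, where $A':\mathbb R^L\to\mathbb R^k$ accounts for the $k$ eigenvalues larger than 1. Marginals of log-concave functions are log-concave [16], so
$$q(v)=(2\pi)^{-k/2}\,\mathbb Ee^{-|A'X-v|^2/2-|A''X|^2/2}$$
is log-concave on $\mathbb R^k$. Let $Y=A'X+G$, with $G$ an independent standard Gaussian vector, and let $p$ be its density. Then $q(v)=p(v)\,\mathbb E[e^{-|A''X|^2/2}\mid Y=v]$. As $Y$ is centered, two applications of Jensen's inequality give
$$\log q(0)\ge\mathbb E\log q(Y)\ge\mathbb E\log p(Y)-\frac12\sum_{\lambda_i\le1}\lambda_i.$$
The Gaussian maximizes entropy at given covariance, so
$$\mathbb E\log p(Y)\ge-\frac k2\log(2\pi e)-\frac12\sum_{\lambda_i>1}\log(1+\lambda_i).$$
The left side of (4) equals $(2\pi)^{k/2}q(0)$, and (4) follows. □

**Proposition 5** *Let $K$ be the cone generated by $L$ linearly independent vectors $\varphi_j$, or the simplex with $L$ affinely independent vertices $\varphi_j$. Let $U$ have a density on $K$ proportional to $e^{-|u-m|^2/2}$. Let $f$ be any vector, and $\rho=\mathbb E|U-f|^2$. Then, for some $k$, there is a linear combination $g$ of $k$ of the $\varphi_j$ such that*
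$$|g-f|^2+k\le C\Big(\rho+1+\sqrt{(\rho+1)L}\Big).$$

The proof represents $U$ by exponential variables around an analytic center, an idea used for volume estimates in [17,18]. It ends with volume sampling [19] and Maurey's empirical method [20].

*Proof.* Consider first a cone, with $L\ge1$, since $L=0$ is trivial. Let $\Phi$ have columns $\varphi_j$, and let $b$ minimize $|\Phi a-m|^2/2-\sum\log a_j$ over $a>0$. Then $\Phi^T(\Phi b-m)=(1/b_j)_j$.

Put $A=\Phi\,\mathrm{diag}(b)$ and $\bar u=\Phi b=\sum_jA_j$. For $a_j=b_j(1+x_j)$,
$$|\Phi a-m|^2/2=\text{const}+\sum_jx_j+|Ax|^2/2.$$
So the law of $U$ is that of $\bar u+AX$, reweighted by $e^{-|AX|^2/2}$.

*Step 1: $\kappa\le C\rho$.* With $z=t(f-\bar u)/(1+t)$, we have $|Ax|^2+t|\bar u+Ax-f|^2\ge(1+t)|Ax-z|^2$. Take $t=30\pi-1$. Jensen's inequality, (3) and (4) give
$$-t\rho/2\le\log\mathbb Ee^{-t|U-f|^2/2}\le-\Delta(15)+\Delta(1)+\kappa/2.$$
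For $\lambda\ge0$,
$$\frac{1+15\lambda}{1+\lambda}\ge1+7\min(\lambda,1)\ge e^{2\min(\lambda,1)}.$$
Thus $\Delta(15)-\Delta(1)\ge\kappa$, and $\kappa\le t\rho$.

*Step 2: $|\bar u-f|^2\le C\rho$.* In the same way,
$$\tfrac14\mathbb E|U-\bar u|^2\le\log\mathbb Ee^{|U-\bar u|^2/4}\le-\Delta(1/4\pi)+\Delta(1)+\kappa/2\le2\kappa,$$
because $\log\frac{1+\lambda}{1+\lambda/4\pi}\le3\min(\lambda,1)$. Hence $|\bar u-f|^2\le2\rho+16\kappa$.

*Step 3: sparsification of $\bar u$.* Draw $S\subset\{1,\dots,L\}$ with probability $\det\Gamma_S/\det(\mathrm{Id}+\Gamma)$. Let $\Pi$ be the orthogonal projection onto the span of $(A_j)_{j\in S}$. For $j\notin S$, we have $\det\Gamma_{S\cup\{j\}}=|A_j-\Pi A_j|^2\det\Gamma_S$. Summing over $S$ and $j$,
$$\mathbb E\sum_j|A_j-\Pi A_j|^2=\mathbb E\,\#S=\sum_i\frac{\lambda_i}{1+\lambda_i}\le\kappa.$$
The second equality comes from differentiating $\det(\mathrm{Id}+t\Gamma)=\sum_St^{\#S}\det\Gamma_S$ at $t=1$.

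Let $p=\sqrt{\kappa/L}\in(0,1]$. Draw independent Bernoulli variables $\varepsilon_j$ of mean $p$, and put
$$g=\Pi\bar u+p^{-1}\sum_j\varepsilon_j(A_j-\Pi A_j).$$
Then $\mathbb E|g-\bar u|^2\le\kappa/p$, and $g$ uses on average at most $\kappa+pL$ of the $\varphi_j$. Some realization therefore satisfies
$$|g-f|^2+k\le2|\bar u-f|^2+\kappa+3\sqrt{\kappa L}\le C\big(\rho+\sqrt{\rho L}\big).$$

For a simplex, apply this to the linearly independent vectors $(\varphi_j,T)$, with $m$ and $f$ replaced by $(m,T)$ and $(f,T)$. Write the coefficients as $a=s\theta$, where $\sum\theta_j=1$ and $s=1+x/T>0$. The density of $(\theta,x)$ is proportional to $s^{L-1}e^{-|s\Phi\theta-m|^2/2-x^2/2}$. By dominated convergence, the new value of $\rho$ tends to $\rho+1$ as $T\to\infty$. Take $T$ large and drop the last coordinate. □

**Theorem 1** *For every dictionary $\mathcal B$ of $M$ atoms as above, every convex model, every $\sigma>0$ and every $f\in\mathbb R^N$,*
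$$\mathcal I_{\mathcal B}(f)\le C\sqrt{\log M}\,\big(R(f)+\sigma^2\big).$$

*Proof.* Assume $R(f)<\infty$. A cell is a cone with $L$ generators, or an open simplex with at most $L+1$ vertices, all in $\tau\mathcal B\cup\{0\}$. Let $\rho$ be the expectation of $|\hat u-f|^2$ under the conditioning of Proposition 3. By Proposition 5, almost surely,
$$\mathcal I_{\mathcal B}(f)\le C\Big(\rho+1+\sqrt{(\rho+1)(L+1)}\Big).$$
Take expectations, and use $\mathbb E\rho=R(f)$, the Cauchy–Schwarz inequality and Corollary 1. □

In particular, if no combination of $k$ atoms lies within $\sigma\sqrt k$ of $f$, then $R(f)+\sigma^2\ge c\,\sigma^2k/\sqrt{\log M}$ for every convex model.

For the Lasso, the atoms need not span $\mathbb R^N$. One projects onto their span, which decreases $R(f)$ and $\mathcal I_{\mathcal B}(f)$ by the same amount.

When $\mathcal B$ consists of a basis and its opposite, $d(g)=\|g\|_0$, so the best risk is at most $\mathcal I_{\mathcal B}(f)$ by Proposition 2. The next example shows that it can be smaller by the full factor allowed in Theorem 1.

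**Theorem 2** *For all large $N$, there are a dictionary of $M=2N$ atoms in $\mathbb R^N$ and a signal $f$ such that the Lasso with $\lambda=2\sigma\sqrt{\log N}$ satisfies*
$$R(f)+\sigma^2\le\frac{11}{\sqrt{\log N}}\ \mathcal I_{\mathcal B}(f).$$

*Proof.* Let $\mathbf 1=(1,\dots,1)$, and let $\mathcal B$ consist of the columns of $\Phi=\mathrm{Id}+N^{-1/2}\mathbf 1\mathbf 1^T$ and their opposites. With $\gamma=1+2/\sqrt N$,
$$|\Phi\beta|^2=|\beta|^2+\gamma\Big(\sum\beta_i\Big)^2,\qquad E(\Phi\beta)=\sum|\beta_i|.\tag{5}$$
Put
$$\theta=\tfrac12\sqrt{\log N},\quad b_i=(\xi_i-\theta)_+,\quad\mu=\tfrac12\mathbb Eb_1,\quad\delta=N\mu,\quad f=\Phi(\mu\mathbf 1).$$
Then $\delta=N^{7/8+o(1)}$. Integration by parts gives $\mathbb E[b_1^2(\theta+b_1)]=2\mathbb Eb_1$, so $\mathbb E\sum b_i^2\le4\delta/\theta$.

*The ideal risk.* Let $\beta$ have support $S$ of size $k$. The $k+1$ numbers $\mu-\beta_i$ ($i\in S$) and $\sum\beta_i-\delta$ add up to $-(N-k)\mu$. By (5), $|\Phi\beta-f|^2\ge(N-k)^2\mu^2/(k+1)$. For $k\le N/2$, this gives
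$$|\Phi\beta-f|^2+k\ge\frac{\delta^2}{4(k+1)}+k\ge\delta-1.$$
For $k>N/2$ we have $k\ge\delta$. Hence $\mathcal I_{\mathcal B}(f)\ge\delta-1$.

*The risk of the Lasso.* Write $\hat u=\Phi\beta$ and $\eta=N^{-1/2}\sum\xi_i$, and let $S_\lambda$ denote soft thresholding. The optimality conditions read
$$\beta_i=S_\lambda(\xi_i+s),\qquad s=\mu+\eta+\gamma\Big(\delta-\sum\beta_i\Big).$$
Thus $h(s)=\mu+\eta+\gamma\delta$, where $h(t)=t+\gamma\sum_iS_\lambda(\xi_i+t)$ is strictly increasing.

Let $\Omega$ be the event
$$\max|\xi_i|\le\lambda,\qquad\sum b_i\ge3\delta/2,\qquad|\mu+\eta|\le\delta/2.$$
A union bound and Chebyshev's inequality give $\mathbb P(\Omega^c)=O(1/\delta)$. On $\Omega$, we have $h(0)=0$ and $h(\lambda-\theta)\ge3\gamma\delta/2$. Hence $0\le s\le\lambda-\theta$ and $0\le\beta_i\le b_i$. By (5), on $\Omega$,
$$|\hat u-f|^2\le\sum b_i^2+N\mu^2+(\lambda+\mu+|\eta|)^2.$$
The right side has expectation at most $(4+o(1))\delta/\theta$.

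Comparing $\hat u$ with $f$ in $(Q)$ always gives $|y-\hat u|^2\le|\xi|^2+2\lambda\delta$. So $\mathbb E|\hat u-f|^4=O(N^2)$, and $\Omega^c$ contributes $O(N\delta^{-1/2})=o(\delta/\theta)$ to the risk. For large $N$, we obtain $R(f)+1\le5\delta/\theta=10\delta/\sqrt{\log N}$, which proves the theorem. □

## 4 The total variation in dimension 1

We now take $E(u)=TV(u)=\sum_{k=1}^{N-1}|u_{k+1}-u_k|$. It has the form (1), and $\mathcal F(u)$ is determined by the signs of the differences. Here $d(g)=\mathrm{st}(g)$.

The mechanism of staircasing is analysed in [21,1]. With least squares, the mean square error on signals of bounded variation is $O(N^{-2/3})$, and sharper bounds are known for piecewise constant signals [22,23]. We know of no published lower bound which holds at each individual signal and for all convex data terms.

By Theorem 2, the general argument of Section 3 must lose an unbounded factor. We use instead a local change of measure, in the spirit of Le Cam's method. Adding a small step to $f$ at either of two nearby places gives data which are hard to distinguish. Yet, by Proposition 1, a solution which jumps at both places reproduces each step exactly.

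### 4.1 Two separated jumps force an error

The *edge* $k$ joins the samples $k$ and $k+1$. For $s=\pm1$, we say that $u$ has an *$s$-jump* at $k$ if $s(u_{k+1}-u_k)>0$. Let $H_k$ be the indicator of $\{i>k\}$. Two intervals of edges $J,J'$ are *separated* if
$$\mathrm{dist}(J,J')\ge\max(\#J,\#J')/10.$$
For an interval of samples $W$, let $|\cdot|_W$ be the Euclidean norm restricted to $W$, and $R_W=\mathbb E|\hat u-f|_W^2$. The edges of $W$ are those joining two of its samples.

**Proposition 6** *There is a universal $\varepsilon>0$ with the following property. Suppose $R_W\le\varepsilon$, let $J,J'$ be separated intervals of edges of $W$, and let $s=\pm1$. Then the probability that $\hat u$ has an $s$-jump in both $J$ and $J'$ is at most $1/100$.*

*Proof.* Let $J$ lie to the left of $J'$. Put $x=\min J$ and $n=\max J'-x$, so that $n\le21\,\mathrm{dist}(J,J')$. Let
$$Z=n^{-1/2}\max_{l\le n}|\xi_{x+1}+\dots+\xi_{x+l}|.$$
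Kolmogorov's inequality gives $\mathbb P(Z>20)\le1/400$.

Fix an integer $m\ge400e^{21}$. Let $G$ be the set of data $y$ for which both jumps exist, $Z\le20$ and $|\hat u-f|_W\le1/(10m)$. For $y\in G$, let $k$ and $k'$ be the first $s$-jumps of $\hat u(y)$ in $J$ and $J'$. For $j=0,\dots,m$, put
$$v_j(y)=\frac s{\sqrt n}\Big(\frac jmH_k+\Big(1-\frac jm\Big)H_{k'}\Big),\qquad T_j(y)=y+v_j(y).$$
Adding $v_j$ to $\hat u$ preserves the signs of all differences and increases $TV$ by $n^{-1/2}$. By Proposition 1, $\hat u(y)+v_j(y)$ is the solution for the datum $T_j(y)$ to $(Q)$, or to $(P_{\tau+n^{-1/2}})$. In both cases, this problem depends neither on $y$ nor on $j$.

Suppose that $T_j(y)=T_i(y')$ with $y,y'\in G$. Then $\hat u(y)+v_j(y)=\hat u(y')+v_i(y')$. So $\hat u(y)$ and $\hat u(y')$ have the same jump signs, hence the same $k$ and $k'$, and
$$\frac1{5m}\ge|\hat u(y)-\hat u(y')|_W=\frac{|i-j|}m\sqrt{\frac{k'-k}n}\ge\frac{|i-j|}{\sqrt{21}\,m}.$$
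This forces $i=j$, and then $y=y'$. The maps $T_j$ are therefore injective piecewise translations with disjoint images.

Let $\nu=\mathcal N(f+w,\mathrm{Id})$, where $w=sH_x/\sqrt n$. On $G$ we have $|v_j-w|\le1$ and $|\langle\xi,v_j-w\rangle|\le Z\le20$. Hence
$$\nu(T_jG)=\mathbb E\Big[\mathbb 1_G\,e^{-\langle\xi,v_j-w\rangle-|v_j-w|^2/2}\Big]\ge e^{-21}\,\mathbb P(G).$$
Summing over $j$ gives $\mathbb P(G)\le1/400$.

Finally, $\mathbb P(|\hat u-f|_W>1/(10m))\le100m^2\varepsilon$, which is at most $1/400$ for a suitable $\varepsilon$. The probability in the statement is thus at most $3/400$. □

### 4.2 The best risk at a given signal

**Proposition 7** *If $R_W\le\varepsilon$, there is a signal $g$ on $W$, with at most 17 constant pieces, such that $|g-f|_W^2\le CR_W$.*

*Proof.* Call an interval of edges of $W$ *heavy* if $\hat u$ has a jump in it with probability at least $1/2$.

There cannot be nine pairwise separated heavy intervals. Otherwise, for some sign $s$, five of them would each contain an $s$-jump with probability at least $1/4$. By Proposition 6, the union of these five events would have probability at least $5/4-10/100>1$.

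Choose $J_1,J_2,\dots$ successively, each being a shortest heavy interval among those separated from the previous ones. At most eight are chosen. Let $\mathcal Z$ be the set of their endpoints.

For a heavy $J$, let $J_i$ be the first chosen interval from which $J$ is not separated. Then $\#J\ge\#J_i$, so $\mathrm{dist}(J,J_i)<\#J/10$. Also, if $J$ meets $J_i$, it contains an endpoint of $J_i$. Hence
$$\mathrm{dist}(J,\mathcal Z)<\#J/10\quad\text{for every heavy }J.\tag{6}$$

Cut $W$ at the edges of $\mathcal Z$. This gives at most 17 intervals $I$. Writing $\omega(I)=\min_{t\in\mathbb R}|f-t\mathbf 1|_I^2$, it remains to prove that $\omega(I)\le CR_I$ for each of them.

Renumber $I$ as $\{1,\dots,n\}$. If $[a,b]\subset I$ and $b-a\le10\min(a,n+1-b)$, then (6) shows that $\hat u$ is constant on $[a,b]$ with probability at least $1/2$. Consequently,
$$\omega([a,b])\le2R_{[a,b]}.\tag{7}$$

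Let $m\ge0$ be the largest integer with $3\cdot2^m\le n+2$. Put $B_l=[2^l,2^{l+1}-1]$ for $0\le l<m$, and $B_m=[2^m,n+1-2^m]$, so that $2^m\le\#B_m<4\cdot2^m$. These blocks, together with the mirror images of $B_0,\dots,B_{m-1}$, partition $I$. Estimate (7) applies to every $B_l$ and to every $U_l=B_l\cup B_{l+1}$, $l<m$.

Let $\bar f_l$ be the mean of $f$ on $B_l$. Since $2^{l-1}|\bar f_l-\bar f_{l+1}|^2\le\omega(U_l)$,
$$2^{l/2}|\bar f_l-\bar f_m|\le\sum_{i=l}^{m-1}2^{(l-i)/2}\sqrt{2\omega(U_i)}.$$
Young's convolution inequality gives $\sum_{l<m}2^l|\bar f_l-\bar f_m|^2\le C\sum_{i<m}\omega(U_i)$. Each sample lies in at most two of the $U_i$, so by (7),
$$\sum_{l\le m}|f-\bar f_m\mathbf 1|^2_{B_l}=\sum_{l\le m}\omega(B_l)+\sum_{l<m}2^l|\bar f_l-\bar f_m|^2\le CR_I.$$
The mirror blocks satisfy the same bound, with the same constant $\bar f_m$. □

**Theorem 3** *Let $E=TV$ in dimension 1. For every $N$, every $\sigma>0$ and every $f\in\mathbb R^N$,*
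$$c\,\mathcal I_{TV}(f)\le\inf R(f)\le\mathcal I_{TV}(f),$$
*where the infimum is taken over all convex models.*

*Proof.* The upper bound is Proposition 2. For the lower bound, fix a convex model with $R(f)<\infty$.

Scan the samples from left to right, and close a block as soon as its risk exceeds $\varepsilon$. At most $R(f)/\varepsilon$ blocks are closed. Each consists of a possibly empty interval $W$ with $R_W\le\varepsilon$, followed by one sample. The final, unclosed interval also has risk at most $\varepsilon$.

Apply Proposition 7 on these intervals, and set $g=f$ at the remaining samples. Then
$$\mathrm{st}(g)\le18R(f)/\varepsilon+17,\qquad|g-f|^2\le CR(f).$$

It remains to see that $R(f)\ge1$. Let $e=\mathbf 1/\sqrt N$. By Proposition 1, $\hat u(y+te)=\hat u(y)+te$ for all $t$. So $\langle\hat u-f,e\rangle$ is the sum of $\langle\xi,e\rangle$ and an independent variable, and its second moment is at least 1. □

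**Corollary 2** *Let $f_i=i/N$ and fix $\sigma>0$. For $N\ge N_0(\sigma)$, every convex model with $E=TV$ satisfies $R(f)/N\ge c\,\sigma^{4/3}N^{-2/3}$.*

*Proof.* A constant piece of length $n$ has squared error at least $(n^3-n)/(12N^2)$. By convexity, $k$ pieces have total error at least $N/(12k^2)-1/(12N)$. Add $\sigma^2k$, minimize over $k$ and apply Theorem 3. □

Least squares already attains this rate [22,23]. On a ramp, a convex data fidelity term can therefore gain at most a constant factor.

### 4.3 Remarks on the hypotheses

Some rule for breaking ties is necessary. For $D(r)=r_N-r_1$, every non-decreasing signal minimizes $(Q)$, so an unrestricted choice could return the ramp itself. The rule of Definition 1 plays no role when the minimizer is unique.

Convexity is necessary too.

**Proposition 8** *Let $f_i=i/N$ and $\sigma=1$. There is a non-convex $D$ for which $(Q)$, with $E=TV$, almost surely has a unique minimizer, this minimizer has no two equal consecutive samples, and $R(f)<5$.*

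*Proof.* Let $h=4/N$. Put $D(r)=(r_N-r_1)/2$ if $\sum r_i=0$ and all the $r_{k+1}-r_k$ belong to $h\mathbb Z$. Put $D(r)=+\infty$ otherwise.

A minimizer has the same mean as $y$. Its difference $a_k$ at the edge $k$ minimizes $|a|-a/2$ over $y_{k+1}-y_k+h\mathbb Z$. Almost surely, $a_k$ is the unique point of this set in $(-h/4,3h/4)$, and it is not zero.

The mean contributes 1 to the risk. The rest of the squared error is at most $\sum_i\big(\sum_{k<i}(a_k-1/N)\big)^2$. If the $y_i$ were independent and uniform modulo $h$, the $a_k$ would be independent, with mean $1/N$ and variance $h^2/12$. The last sum would then have expectation at most $N^2h^2/24=2/3$.

By comparison of a Riemann sum with an integral, the density of $y_i$ modulo $h$ is at most $1+h/\sqrt{2\pi}$ times the uniform one. Hence $R(f)\le1+\frac23e^{4/\sqrt{2\pi}}<5$. □

This $D$ is tuned to the slope of $f$ and is not meant as a practical method. The convex terms in Theorem 3 are allowed the same knowledge of $f$, and their risk on the ramp still grows at least like $N^{1/3}$.
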